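# Sparse GCA and the Limits of Parallel Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse generalized correlation analysis (GCA) looks for a few features in each of several datasets that carry their common variation. Its known computational barriers concern total running time. We show that parallel time creates a second barrier, at a different sample size. Our model is a Gaussian latent variable model on a fixed lattice of datasets, with independent uniform supports of size $s$ and independent Gaussian loadings. With $n$ samples, at most $p$ features per dataset and eigengap $\theta$, a thresholded iteration estimates all loadings in polynomial time once $n\theta^2\gtrsim s\log p$. Polylogarithmic depth suffices once $n\theta^2\gtrsim s^{3/2}\sqrt{\log p}$. For weak correlations, and under the bipartite planted clique conjecture, we prove that the problem is P-complete on average between the exponents $1$ and $3/2$. In that range, a polylogarithmic-depth algorithm that finds even one relevant feature of a designated dataset with constant probability would parallelize every polynomial-time computation.

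## 1 Introduction

Many studies measure several groups of features on the same subjects and ask which features vary together across groups. Let $\Sigma$ be the joint covariance matrix of $k$ such datasets, and let $\Sigma_0$ be its block diagonal part. In the formulation of Gao and Ma [9], the GCA loading matrix $A$ solves

$$\text{maximize}\quad \operatorname{Tr}(L^\top\Sigma L)\qquad\text{subject to}\quad L^\top\Sigma_0L=I_r. \tag{1}$$

Sparse GCA assumes that $A$ has few nonzero rows.

Gao and Ma estimate $A$ by thresholded gradient descent. At a constant eigengap, logarithmically many iterations suffice. Their initializer, however, needs a sample size quadratic in the sparsity. For two datasets, planted clique reductions indicate that this cost is unavoidable [10]. With many datasets there is a way around it, because features found in some datasets help to find features in others.

**Example 1.1.** Suppose one latent factor is strongly expressed in dataset 1 and weakly in datasets 2 and 3. Let $\Sigma_{12}=\theta u_1u_2^\top$ and $\Sigma_{13}=\theta u_1u_3^\top$, where the $u_i$ are unit vectors spread over $s$ features. Up to logarithms, the natural procedures have the following requirements.

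- With no support known, thresholding sample covariances needs $n\theta^2\gtrsim s^2$.
- With the support of $u_1$ known, screening the other features against it needs $n\theta^2\gtrsim s^{3/2}$.
- With the supports of $u_1$ and $u_2$ known, an $s\times s$ singular value problem estimates $u_1$. Regression then finds $u_3$. This needs only $n\theta^2\gtrsim s$.

The third step can be repeated through a network of datasets, but each use waits for earlier ones. We ask whether this waiting is necessary. Can polynomially many processors, running any algorithm at all, reach the same sample size in a few rounds?

### 1.1 Main contributions

First, we specify a sparse GCA model on a lattice of datasets in which all supports and loadings are drawn independently. We give a sequential estimator that works when $n\theta^2\gtrsim s\log p$ and a parallel one that works when $n\theta^2\gtrsim s^{3/2}\sqrt{\log p}$ (Theorem 4.1).

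Next, we prove our main result, a reduction from worst-case circuit evaluation to random instances of this model (Theorem 4.3). Assume the bipartite planted clique conjecture, and let $\theta\le s^{-3/4}$ and $n\theta^2\le s^{3/2-\gamma}$. Then any estimator of depth $d$ can be used to evaluate arbitrary Boolean circuits of polynomially related size, in depth $d$ plus a polylogarithmic term.

Consequently, between the two exponents a parallel estimator exists if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$ (Corollary 4.4). Unless that collapse occurs, parallel algorithms need polynomially more data than sequential ones, and the exponent $3/2$ is sharp.

### 1.2 Related works

Planted clique reductions give computational barriers for sparse PCA [3], submatrix detection [17] and sparse CCA [10]. They were developed systematically in [6, 5]. These results concern problems believed to have no polynomial-time solution, whereas our problem has one. On the algorithmic side, Xu, Wang and Eldar [23] show that a concentrated loading vector in one dataset can help to recover a diffuse one in another.

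The closest work on depth in average-case inference concerns broadcasting on trees. Moitra, Mossel and Sandon [19] construct a model in which root inference is $\mathsf{NC}^1$-complete. Koehler and Mossel [13] and Huang and Mossel [12] show that polynomial estimators can need polynomially large degree. Those problems are still solved in polylogarithmic depth by belief propagation. P-completeness is known for some learning problems with worst-case input distributions [22]. We know of no earlier P-completeness result for a Gaussian estimation problem with a product prior.

The plan of our reduction comes from cryptography. It follows Yao's garbled circuits and their hybrid analysis [24, 15]. Garbling can be done in parallel [2], and Bitansky et al. [4] use such encodings to turn worst-case sequential hardness into time-lock puzzles. Planted graphs are used for related hiding tasks in [1]. Those works design a distribution for the purpose. Here we show that row sparsity in a Gaussian factor model already provides the encryption, and that the resulting distribution contains no trace of the circuit. The Gaussian transformations in Lemma C.4 are taken from [17, 6, 5].

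### 1.3 Organization of the paper

Section 2 defines the model and identifies its GCA loading matrix. Section 3 describes the two estimators. Section 4 states the upper and lower bounds. All proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The indicator vector of a set $S$ is $1_S$. For a vector $u$ we put $\bar u=u/\|u\|$, with $\bar 0=0$. As in [9], $\operatorname{dist}(A,A')=\min_O\|AO-A'\|_F$, the minimum being over orthogonal matrices. A standard Gaussian matrix has independent $N(0,1)$ entries. The positive constants $c,C$ may change between occurrences. All limits are as $s\to\infty$.

## 2 A Latent Variable Model

The datasets are indexed by the integer points $(x,y)$ with $x,y\ge0$ and $x+y\le m$, together with one reference dataset $\star$. The reference and the bottom row $y=0$ are *small* and have $s$ features each. All other datasets are *large* and have $p$ features each. We write $\mathrm{top}=(0,m)$.

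Each latent factor has one *source* dataset and one or two *target* datasets.

- For each $(x,y)$ with $x+y<m$, a lattice factor has source $(x,y)$ and targets $(x+1,y)$ and $(x,y+1)$.
- For each large dataset $w$, a reference factor has source $\star$ and target $w$.

There are $k=(m+1)(m+2)/2+1$ datasets and $r=m(m+1)$ factors. We write $v\in f$ if $v$ is the source or a target of the factor $f$. Two datasets share at most one factor.

For each dataset $v$, independently draw a uniform set $S_v$ of $s$ features, called its *relevant* features. In a small dataset every feature is relevant. For each $f$ and $v\in f$, draw a loading vector $u_{vf}$ with independent $N(0,1/s)$ entries on $S_v$ and zeros elsewhere. Given these, we observe $n$ independent copies of

$$X_v=\sum_{f\ni v}\kappa_{vf}u_{vf}z_f+e_v,\qquad z_f\sim N(0,1),\qquad e_v\sim N\Big(0,\;I-\sum_{f\ni v}\kappa_{vf}^2u_{vf}u_{vf}^\top\Big). \tag{2}$$

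All $z_f$ and $e_v$ are independent. We take $\kappa_{vf}=1/2$ for a source and $\kappa_{vf}=2\theta$ for a target.

This is the latent variable model of [9] with whitened datasets. We have $\Sigma_0=I$, and

$$\Sigma_{vw}=\theta\,u_{vf}u_{wf}^\top\qquad\text{if $v$ is the source and $w$ is a target of $f$.} \tag{3}$$

Throughout, for fixed constants $c_0,C_0>0$, we assume

$$s^{2+c_0}\le p\le s^{C_0},\qquad s\le n\le s^{C_0},\qquad 1\le m\le s^{1/10},\qquad 0<\theta\le 1/8. \tag{4}$$

The noise covariances in (2) are then positive definite except with probability $O(e^{-cs})$. On the exceptional event we set $\Sigma=I$. Let $\bar p$ be the total number of features. Loading vectors are padded with zeros to length $\bar p$ when needed.

To identify the solution of (1), define

$$J_f=\begin{pmatrix}0&1&1\\1&0&4\theta\\1&4\theta&0\end{pmatrix}\qquad\text{or}\qquad J_f=\begin{pmatrix}0&1\\1&0\end{pmatrix}$$

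for lattice and reference factors respectively, with the source listed first. Let $(\omega_{vf})_{v\in f}$ be the positive unit leading eigenvector of $J_f$. Let $A^\circ$ be the $\bar p\times r$ matrix whose column $f$ is $\sum_{v\in f}\omega_{vf}\bar u_{vf}$.

**Lemma 2.1.** With probability $1-o(1)$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ lie in $[3/4,5/4]$ and satisfy $\lambda_r-\lambda_{r+1}=(1+o(1))\theta$. Moreover, the rows of $A$ vanish outside the sets $S_v$, and

$$\operatorname{dist}(A,A^\circ)\le Ck\sqrt{\log s/s}=o(1).$$

The model therefore meets the sparsity, bounded spectrum and eigengap conditions of [9]. Estimating $A$ reduces to estimating the loading vectors.

## 3 Thresholded Propagation

### 3.1 Motivation

By Example 1.1, the supports of $(x,y)$ and $(x+1,y)$ should reveal the support of $(x,y+1)$. The bottom row is known, so we can climb the lattice one row at a time. With more samples, the reference dataset reveals all supports at once.

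### 3.2 Algorithm

From now on $X_v$ denotes the data matrix of dataset $v$, with $n$ rows, and $\widehat\Sigma_{vw}=X_v^\top X_w/n$. Let $\mathrm{HT}$ set to zero every entry of a vector with absolute value at most $\tau=9\sqrt{\log p/n}$, and then normalize the result.

The basic step takes a factor $f$ with source $v$, one target $w$, and support estimates $\widehat S_v,\widehat S_w$.

**Fit$(f,w)$.**

1. Let $B$ be the submatrix of $\widehat\Sigma_{vw}$ on $\widehat S_v\times\widehat S_w$. Let $a$ be the longest column of $(BB^\top)^{\lceil\log s\rceil}$, normalized and padded with zeros.
2. For every target $w'$ of $f$, set $\widehat u_{w'f}=\mathrm{HT}(\widehat\Sigma_{w'v}a)$.
3. Set $\widehat u_{vf}=\mathrm{HT}(\widehat\Sigma_{vw}\widehat u_{wf})$.

For small datasets, $\widehat S_v$ is always the set of all features.

**Algorithm 1 (sequential).**

1. For $y=0,\dots,m-1$ in turn, and for each lattice factor $f$ with source $(x,y)$, run Fit$(f,(x+1,y))$. Let $\widehat S_{(x,y+1)}$ be the support of $\widehat u_{(x,y+1),f}$.
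2. Fit all reference factors.
3. Output $\widehat A$, whose column $f$ is $\sum_{v\in f}\omega_{vf}\widehat u_{vf}$.

### 3.3 Initialization by screening

**Algorithm 2 (parallel).**

1. For each large dataset $w$, put feature $j$ in $\widehat S_w$ if its column $X_{w,j}$ satisfies
$$\|X_\star^\top X_{w,j}\|^2/\|X_{w,j}\|^2>s+4\sqrt{s\log p}.$$
2. Fit all factors simultaneously, and output $\widehat A$ as above.

## 4 Theoretical Results

**Model of computation.** An estimator is a family of randomized Boolean circuits with bounded fan-in and size $s^{O(1)}$. It may depend on $m,n,p,s,\theta$. It reads each data entry truncated to $[-s,s]$ and rounded to $b$ binary places, where $s\le b\le s^{O(1)}$. We call it *parallel* if its depth is $(\log s)^{O(1)}$. Probabilities are over the supports, loadings, data and internal coins.

The class $\mathsf{NC}/\mathrm{poly}$ consists of the problems with circuits of polynomial size and polylogarithmic depth. It is widely believed not to contain $\mathsf P$. Parallel estimators include every procedure made of polylogarithmically many rounds of matrix products, matrix inversions, sorting and thresholding at polynomial precision. Algorithm 2 is one of them. Algorithm 1 runs in polynomial time but uses $m$ successive rounds.

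### 4.1 Upper bounds

**Theorem 4.1.** Assume (4). For a sufficiently large constant $C_1$, run Algorithm 1 with $n\theta^2\ge C_1s\log p$, or Algorithm 2 with $n\theta^2\ge C_1s^{3/2}\sqrt{\log p}$. With probability $1-o(1)$,

$$\widehat S_v\subseteq S_v,\qquad |\widehat S_v|\ge0.9s\qquad\text{for every } v, \tag{5}$$

and there are signs $\sigma_f$ such that

$$\max_f\max_{v\in f}\|\widehat u_{vf}-\sigma_f\bar u_{vf}\|\le C\sqrt{\frac{s\log p}{n\theta^2}}. \tag{6}$$

Consequently $\operatorname{dist}(\widehat A,A)\le C\sqrt{rs\log p/(n\theta^2)}+o(1)$.

The right side of (6) is the minimax rate for a single sparse canonical vector [10].

### 4.2 Main result: a lower bound on depth

We use the bipartite planted clique conjecture of Brennan and Bresler [5], stated for circuits and with polynomial slack.

**Assumption 4.2.** Let $N_1,N_2\to\infty$ be polynomially related, and let $K_i\le N_i^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Consider testing a uniformly random $N_1\times N_2$ bipartite graph against the same graph with a uniformly placed complete $K_1\times K_2$ subgraph added. No sequence of randomized polynomial-size circuits has both error probabilities tending to zero.

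**Theorem 4.3.** Suppose Assumption 4.2 and (4) hold. Fix $\gamma\in(0,1/2)$, $\beta\in(0,\gamma/20]$ and $\delta>0$. Let $m$ be the largest power of two not exceeding $s^\beta$, and suppose

$$\theta\le s^{-3/4},\qquad n\theta^2\le s^{3/2-\gamma}. \tag{7}$$

Suppose an estimator of depth $d(s)$ outputs an element of $S_{\mathrm{top}}$ with probability at least $\delta$ for all large $s$. Then the circuit value problem with $N$ NAND gates, given in topological order, is solved on all inputs by deterministic circuits of polynomial size and depth

$$d\big(\lceil(8N^2)^{1/\beta}\rceil\big)+(\log N)^{O(1)}.$$

This circuit value problem is P-complete under $\mathsf{NC}$ reductions [11]. Together with Theorem 4.1, this gives an equivalence.

**Corollary 4.4.** Suppose Assumption 4.2 holds, the parameters are as in Theorem 4.3, and $n\theta^2\ge C_1s\log p$. The following statements are equivalent.

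(a) Some parallel estimator outputs an element of $S_{\mathrm{top}}$ with probability bounded away from zero.

(b) $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.

If $n\theta^2/(rs\log p)\to\infty$, they are also equivalent to the following.

(c) Some parallel estimator satisfies $\operatorname{dist}(\widehat A,A)\to0$ in probability.

For example, take $\theta=s^{-3/4}$ and $p=s^4$. Polynomial time needs only $n\asymp s^{5/2}\log s$ samples to achieve (5), and parallel time needs only $n\asymp s^3\sqrt{\log s}$. Under the two complexity assumptions, no parallel method handles all $m\le s^{1/10}$ with $n=s^{3-\gamma}$. Theorem 4.3 also applies to larger depths. An estimator of depth $s^{o(1)}$ would give every problem in $\mathsf P$ polynomial-size circuits of subpolynomial depth.

**Remark 4.5.** Some average-case assumption is unavoidable. The pair $(X_\star,X_{\mathrm{top}})$ is an ordinary sparse CCA instance, and a parallel algorithm for it would already give (a). The restriction $\theta\le s^{-3/4}$ is used to discard second-order covariance terms. We do not prove the lower bound for constant $\theta$.

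**Outline of proof.** We encode a computation as a labeling of the lattice in which two adjacent labels determine the one above. The labels are unknown without running the computation. We therefore give each large dataset one support for every possible label, and each lattice factor one independent copy for every possible pair of input labels. This enlarged model can be sampled in parallel.

The supports and copies that match the true labels form an instance of (2), up to negligible terms. We show that the other copies can be removed, one diagonal of the lattice at a time, without any efficient algorithm noticing. An estimator run on the enlarged model must therefore point to the support of the true top label. That label gives the output of the computation.

## Appendix A. Proof of the Lemma in Section 2

Let $U$ have all the padded loading vectors as its columns. There are at most $5k$ of them. By Bernstein's inequality and a union bound, with probability $1-o(1)$,

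$$\|U^\top U-I\|_F\le\zeta:=Ck\sqrt{\log s/s}.$$

Then $O=U(U^\top U)^{-1/2}$ has orthonormal columns, and $\|U-O\|_F\le\zeta$.

With $J=\bigoplus_fJ_f$, model (2) gives $\Sigma=I+\theta UJU^\top$. A lattice block of $J$ has eigenvalues $-4\theta$ and $2\theta\pm\sqrt{2+4\theta^2}$. A reference block has eigenvalues $\pm1$. Hence $OJO^\top$ has norm at most $1.7$, its $r$th eigenvalue is $1$, and its next eigenvalue is $0$.

Since $\|UJU^\top-OJO^\top\|_F\le C\zeta$, Weyl's inequality gives the eigenvalue claims. The Davis–Kahan theorem [7] shows that $A$ is within distance $C\zeta$ of the leading $r$ eigenvectors of $OJO^\top$. These are within $C\zeta$ of $A^\circ$. Finally, every eigenvector of $\Sigma$ with eigenvalue different from $1$ lies in the column space of $U$, which proves the support claim. ∎

## Append B. Proof of Theorem 4.1

We use standard Gaussian matrix and sample covariance bounds [21]. With probability $1-o(1)$, all of the following hold.

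1. Every loading vector has $|\|u\|^2-1|\le0.01$ and $\sum_ju_j^4\le4/s$. At most $s/50$ of its entries on the support have absolute value below $0.01/\sqrt s$.
2. For every source–target pair, $\widehat\Sigma_{vw}-\Sigma_{vw}$ restricted to $S_v\times S_w$ has norm at most $C\sqrt{s/n}$.
3. For every $v$, the relevant columns of $X_v$ form a matrix of norm at most $3\sqrt n$.

The first event fails with probability $O(k/s)$ by Chebyshev's inequality. The other two fail with probability $O(ke^{-cs})$.

**Step (1): irrelevant features.** Following the oracle sequence argument of [16], run the algorithm with all irrelevant features deleted and the thresholds unchanged. The vectors in this run are independent of the irrelevant columns, which are standard Gaussian.

Condition on the relevant columns. By event 3, an irrelevant coordinate of any vector passed to $\mathrm{HT}$ would be centered Gaussian with variance at most $9/n$. It exceeds $\tau$ in absolute value with probability at most $2p^{-4.5}$. In Algorithm 2, the screening statistic of an irrelevant feature is $\chi^2_s$. It exceeds its threshold with probability at most $p^{-3}$ [14].

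A union bound over $O(kp)$ coordinates shows that the actual run equals the oracle run with probability $1-o(1)$. We analyze the oracle run.

**Step (2): one call of Fit.** Suppose (5) holds for $v$ and $w$. Let $\tilde u_v,\tilde u_w$ be the restrictions of $u_{vf},u_{wf}$ to $\widehat S_v,\widehat S_w$. By Cauchy–Schwarz, a set of at most $s/10$ coordinates carries squared norm at most $\sqrt{0.4}$. Hence $\|\tilde u_v\|,\|\tilde u_w\|\ge1/2$. By (3) and event 2,

$$B=\theta\tilde u_v\tilde u_w^\top+\Delta,\qquad\|\Delta\|\le\theta/100,$$

provided $C_1$ is large.

Put $l=\lceil\log s\rceil$. The longest column of $(BB^\top)^l$ has norm at least $\|B\|^{2l}/\sqrt s$. Its component along singular directions with singular value below $0.6\|B\|$ has norm at most $\|B\|^{2l}/s$. Thus $\|B^\top a\|\ge\|B\|/2$, and

$$|\langle a,u_{vf}\rangle|\ge\frac{\|\tilde u_v\|}{2}-\frac{3\|\Delta\|}{2\theta\|\tilde u_w\|}\ge\frac15.$$

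Let $\sigma_f$ be the sign of this inner product. On $S_{w'}$, the vector $\widehat\Sigma_{w'v}a$ is within $C\sqrt{s/n}$ of $\theta\langle a,u_{vf}\rangle u_{w'f}$. Thresholding moves it by at most $\tau\sqrt s$. After normalization this gives (6) for each target. In particular $\sigma_f\langle\widehat u_{wf},u_{wf}\rangle\ge1/2$, so the same argument gives (6) for the source.

Each missed entry with $|u_j|\ge0.01/\sqrt s$ contributes at least $c/s$ to the squared error. For large $C_1$ there are at most $s/50$ such entries. Therefore the support of every fitted vector satisfies (5). Induction on $y$ proves (5) and (6) for Algorithm 1.

**Step (3): screening.** Let $f$ be the reference factor of $w$. Take $j$ with $|u_{wf,j}|\ge0.01/\sqrt s$, and put $\rho=\theta u_{wf,j}u_{\star f}$. Given the loadings and $X_{w,j}$,

$$X_\star^\top X_{w,j}/\|X_{w,j}\|\sim N\big(\|X_{w,j}\|\rho,\;I-\rho\rho^\top\big).$$

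Except with probability $O(p^{-3})$, the part orthogonal to $\rho$ has squared norm at least $s-4\sqrt{s\log p}$. With the same probability, the part along $\rho$ has length at least $c\theta\sqrt{n/s}-C\sqrt{\log p}$. For large $C_1$, the square of this length exceeds $8\sqrt{s\log p}$.

All such features are therefore selected, which proves (5) for Algorithm 2. Step (2) gives (6).

The bound on $\operatorname{dist}(\widehat A,A)$ follows from (6) and Lemma 2.1. All inequalities above have inverse-polynomial slack, so rounding the data and computing to polynomially many bits does not affect them. ∎

## Appendix C. Proof of the Lower Bound

Throughout this appendix the conditions of Theorem 4.3 hold.

### C.1 Circuits as labelings of the lattice

Let $\Gamma=\mathbb F_2^3$. Consider a circuit with NAND gates $0,\dots,N-1$. Each gate input is a constant or the output of a gate with larger index. Gate $0$ gives the output.

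**Lemma C.1.** Let $m\ge4N^2$ be a power of two. From the circuit one can compute, in size $m^{O(1)}$ and depth $(\log m)^{O(1)}$, labels $\ell(x,0)\in\Gamma$ and permutations $\pi_{xy},\phi_{xy}$ of $\Gamma$ with the following property. If

$$\ell(x,y+1)=\pi_{xy}\big(\ell(x,y)+\phi_{xy}(\ell(x+1,y))\big), \tag{8}$$

then the circuit output is the NAND of the first two bits of $\ell(\mathrm{top})$.

*Proof.* Regard $y$ as time and $x\ge0$ as a cell. The first two bits of cell $x<N$ will hold the inputs of gate $x$. Initially we write in the constant inputs and set all other bits to zero. Unless specified below, both permutations are the identity. Cells $x\ge N$ stay zero forever.

A default step applies $I+D$ to the configuration, where $(D\ell)_x=\ell_{x+1}$. Let $Q\in[N,2N)$ be a power of two. On our configurations $D^Q=0$. The familiar identities for additive cellular automata over $\mathbb F_2$ [18] give

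$$(I+D)^Q=I,\qquad (I+D)^{Q-1}=I+D+\dots+D^{Q-1}. \tag{9}$$

A *broadcast from cell $g\ge1$* consists of $Q$ steps. In the first step, cell $g-1$ uses

$$\phi(i_1,i_2,i_3)=(i_1,i_2,i_3+\operatorname{NAND}(i_1,i_2)).$$

Compared with a default step, this adds the NAND of the input bits of cell $g$ to the third bit of cell $g-1$. By (9), the net effect of all $Q$ steps is to add that value to the third bit of every cell $x<g$. Nothing else changes.

For $g=N-1,\dots,1$ in turn, perform two broadcasts from $g$. In the last step of the first broadcast, use the permutations $\pi$ to add each cell's third bit to those of its input bits that are fed by gate $g$. The second broadcast resets the third bits to zero. By induction, both input bits of cell $g$ are correct when its turn comes. At the end, the input bits of cell $0$ are correct.

This takes $2Q(N-1)\le m$ steps. The number of remaining steps is a multiple of $Q$, so by (9) default steps restore the same configuration at time $m$. Labels in the triangle $x+y\le m$ depend only on that triangle. Each permutation is found by a lookup in the circuit description. ∎

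### C.2 A model with decoys

Fix a circuit with $4N^2\le m$ and its labeling $\ell$, and put $\ell(\star)=0$. Let $\Gamma_v=\Gamma$ for large $v$ and $\Gamma_v=\{\ell(v)\}$ for small $v$. A pair $(v,\xi)$ with $\xi\in\Gamma_v\setminus\{\ell(v)\}$ is called a *decoy*.

Give each factor $f$ a table of tuples $t=(t_v)_{v\in f}$. For the lattice factor with source $(x,y)$, the tuples are

$$\big(\xi,\;\xi',\;\pi_{xy}(\xi+\phi_{xy}(\xi'))\big),\qquad \xi\in\Gamma_{(x,y)},\quad\xi'\in\Gamma_{(x+1,y)}.$$

For a reference factor they are $(0,\xi)$ with $\xi\in\Gamma$. Each table has exactly one *true* tuple, which agrees with $\ell$. The others are *false*. There are $O(k)$ tuples in total.

Independently draw a uniform $s$-set $S_v^\xi$ of features for every $v$ and $\xi\in\Gamma_v$. For every tuple $t$ of a factor $f$ and every $v\in f$, draw $u_{vt}$ with independent $N(0,1/s)$ entries on $S_v^{t_v}$. If $v$ is the source, put

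$$V_t=\theta\sum_{w\text{ a target of }f}\big(u_{vt}u_{wt}^\top+u_{wt}u_{vt}^\top\big).$$

We call each summand a *link*.

Diagonal $h$ consists of the datasets with $x+y=h$. We assign each false tuple a *level* in $\{1,\dots,m\}$. If its source label is false, the level is the diagonal of its source. Otherwise it is the common diagonal of its targets.

**Lemma C.2.** Every link of a tuple of level $h$ joins a decoy on diagonal $h$ to a dataset off that diagonal. No tuple of level greater than $h$ involves a decoy on diagonal $h$.

*Proof.* If the source label is false, the source is the required decoy and the targets lie on diagonal $h+1$. Suppose instead that the source label is true. For a lattice factor, $\xi'\mapsto\pi_{xy}(\xi+\phi_{xy}(\xi'))$ is injective, so both target labels are false. For a reference factor, the only target label is false. In both cases the source is off diagonal $h$.

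For the second claim, a tuple whose source is a decoy on diagonal $h$ has level $h$. A tuple with a target decoy on that diagonal has level $h-1$ or $h$. ∎

For $0\le h\le m$, let $V^{(h)}$ be the sum of $V_t$ over all true tuples and all false tuples of level greater than $h$. Let $\mathbb P_h$ be the joint law of the supports and the data matrix

$$X=Z\,(I+V^{(h)}/2), \tag{10}$$

where $Z$ is an independent $n\times\bar p$ standard Gaussian matrix. Since $V^{(0)}$ includes every tuple, $\mathbb P_0$ can be sampled without knowing any label above the bottom row.

**Lemma C.3.** Suppose that, given the supports and loadings, $X'$ has $n$ independent centered Gaussian rows with covariance $I+V^{(h)}+\Delta$. Suppose $\|\Delta\|_F\le Ck^2\theta^2$ except with probability $O(e^{-cs})$. Then replacing $X$ by $X'$ changes $\mathbb P_h$ by $o(1/m)$ in total variation, uniformly in $h$ and the circuit.

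*Proof.* Except with probability $O(ke^{-cs})$, all loadings have norm at most $2$. Then $\|V^{(h)}\|_F\le Ck\theta=o(1)$. The rows in (10) have covariance $I+V^{(h)}+(V^{(h)})^2/4$.

Both covariance matrices thus have spectrum in $[1/2,2]$, and they differ by at most $Ck^2\theta^2$ in Frobenius norm. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the conditional total variation by

$$C\sqrt n\,k^2\theta^2\le Cm^4s^{-\gamma/2}=o(1/m).$$

Here we used (7) and $m\le s^{\gamma/20}$. ∎

Model (2), built from the true tuples, has covariance $I+V^{(m)}$ plus target–target terms of total Frobenius norm $O(k\theta^2)$. By Lemma C.3, under $\mathbb P_m$ the data and the true supports follow model (2) up to total variation $o(1)$.

### C.3 Simulation from a bipartite graph

Put $K=\lfloor s^{(1-\gamma)/2}\rfloor$, $M=m^3$ and $\alpha=1/\log s$. Consider the testing problem of Assumption 4.2 with

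$$(N_1,K_1,N_2,K_2)=(s,K,p,s).$$

These parameters satisfy its conditions by (4). In the planted case, let $R\times T$ be the complete subgraph.

**Lemma C.4.** Fix the circuit, its labeling and $h\in\{1,\dots,m\}$. A randomized polynomial-time procedure maps the graph to an $s\times p$ matrix $Y'$ and $M$ *copies*. Each copy consists of a data matrix, all supports except those of the decoys on diagonal $h$, and a $p\times p$ permutation matrix $\Pi_v^\xi$ for each such decoy. Up to total variation $o(1)$, the following hold.

(a) In the null case, the copies are i.i.d., and the data and listed supports follow $\mathbb P_h$. The matrix $Y'$ is an independent standard Gaussian matrix.

(b) In the planted case, given $R$ and $T$, the copies are i.i.d. With $S_v^\xi=\Pi_v^\xi T$, the law of the data and supports is within $o(1/m)$ of $\mathbb P_{h-1}$. Given the data and supports, each $\Pi_v^\xi$ is uniform among the permutations taking $T$ to $S_v^\xi$. The matrix $Y'-(\alpha/4)1_R1_T^\top$ is an independent standard Gaussian matrix.

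*Proof.* **Step (1): from edges to Gaussians.** We use the rejection kernel of [17, 6]. Let $\varphi_a$ be the $N(a,1)$ density. Map each edge to a draw from $\varphi_\alpha$. Map each non-edge to a draw from the density proportional to $(2\varphi_0-\varphi_\alpha)_+$. The latter is sampled by rejection from $\varphi_0$ with acceptance probability at least $1/2$.

A fair bit is mapped to $N(0,1)$ up to total variation at most

$$\int(\varphi_\alpha-2\varphi_0)_+\le\Pr\{N(\alpha,1)>(\log2)/\alpha\}\le e^{-c\log^2s}.$$

Up to total variation $o(1)$, we obtain an $s\times p$ matrix $Y$ with independent unit-variance Gaussian entries. Its mean is zero in the null case and $\alpha1_R1_T^\top$ in the planted case.

**Step (2): the ingredients of one copy.** Draw all supports except those of the decoys on diagonal $h$. By Lemma C.2, these suffice to draw $V^{(h)}$. Draw the $\Pi_v^\xi$ independently and uniformly. For each tuple $t$ of level $h$ and each of its datasets $v$, independently draw one of the following matrices.

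- If $v$ is on diagonal $h$, let $F_{vt}=\operatorname{diag}(g)\Pi_v^{t_v}$ with $g\sim N(0,I_p/s)$. Pad it with zero rows to size $\bar p\times p$.
- Otherwise, let $G_{vt}$ be a $\bar p\times s$ matrix with independent $N(0,1/(sK))$ entries in the rows $S_v^{t_v}$ and zeros elsewhere.

For fixed $R$ and $T$, the sets $\Pi_v^\xi T$ are independent uniform supports. The vectors $F_{vt}1_T$ and $G_{vt}1_R$ have exactly the joint law required of the level-$h$ loadings.

By Lemma C.2, each link $e$ of level $h$ has one matrix of each kind, say $F_e$ and $G_e$. Therefore

$$H=\theta\sum_e(G_e1_R)(F_e1_T)^\top\qquad\text{satisfies}\qquad H+H^\top=V^{(h-1)}-V^{(h)}. \tag{11}$$

The nonzero columns of $H$ belong to diagonal $h$, and its nonzero rows lie off that diagonal.

Draw an $n\times\bar p$ matrix $E$ that is zero in the columns of diagonal $h$ and standard Gaussian elsewhere. Define a linear map into the matrices supported on the columns of diagonal $h$ by

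$$\mathcal L_1(Y)=\frac\theta\alpha\sum_eEG_eYF_e^\top.$$

This map is computed without knowing $R$ or $T$. It sends $\alpha1_R1_T^\top$ to $EH$.

**Step (3): the noise.** Repeat Step (2) independently $M$ times, and put

$$\mathcal L(Y)=\big(Y/4,\;\mathcal L_1(Y),\dots,\mathcal L_M(Y)\big).$$

By Gaussian norm and maximum bounds, with probability $1-o(1)$ every link in every copy satisfies

$$\|EG_e\|\le9\sqrt{n/K},\qquad\|F_e\|\le3\sqrt{\log p/s}.$$

With Frobenius norms on the domain and range, (7) then gives

$$\|\mathcal L_i\|\le\frac{Ck\theta}{\alpha}\sqrt{\frac{n\log p}{Ks}}\le Cm^2s^{-\gamma/4}\log^2s. \tag{12}$$

This is where the exponent $3/2$ enters. It follows that

$$\|\mathcal L\|^2\le\tfrac1{16}+Cm^7s^{-\gamma/2}\log^4s\le\tfrac14$$

for large $s$. On this event, as in [5], compute

$$(Y',W_1,\dots,W_M)=\mathcal L(Y)+(I-\mathcal L\mathcal L^*)^{1/2}Z',$$

where $Z'$ is fresh standard Gaussian noise in the target space of $\mathcal L$. Given $R$, $T$ and all the ingredients, the result is Gaussian with mean $\mathcal L(\mathbb EY)$ and identity covariance.

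Up to total variation $o(1)$, we may therefore assume that $Y'$ is as stated. We may also assume that in each copy $W=E'$ in the null case and $W=EH+E'$ in the planted case. Here $E'$ is standard Gaussian on the columns of diagonal $h$ and is independent of everything else.

**Step (4): the data.** In each copy, output

$$X=(E+W)(I+V^{(h)}/2).$$

The matrix $Z=E+E'$ is standard Gaussian and independent of the supports, loadings and permutations. In the null case $X$ is exactly (10), which proves (a).

In the planted case $E'H=0$, so $X=Z(I+H)(I+V^{(h)}/2)$. By (11), its rows have covariance

$$(I+V^{(h)}/2)(I+H)^\top(I+H)(I+V^{(h)}/2)=I+V^{(h-1)}+\Delta.$$

When all loadings have norm at most $2$, we have $\|\Delta\|_F\le Ck^2\theta^2$, so Lemma C.3 applies. Finally, $H$ depends on $\Pi_v^\xi$ only through $\Pi_v^\xi T$. This gives the conditional uniformity in (b). ∎

**Finite precision.** The procedure above can compute its output to absolute error $2^{-b-s}$ with polynomially many bit operations, except with exponentially small probability. The matrix square root is given by a geometrically convergent binomial series. Each rejection test compares against an independent uniform variable, so it errs with probability of the order of the working precision.

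Given loadings of norm at most $2$, each entry of $X$ is Gaussian with variance in $[1/2,2]$. It lies within $2^{-b-s}$ of a rounding boundary in $[-s,s]$ with probability $O(s2^{-s})$. Finite precision therefore changes the estimator's input with exponentially small probability.

The same holds for sampling $\mathbb P_0$ by (10), and that sampler has polylogarithmic depth. It needs only sorting of random keys, matrix products and Box–Muller transforms, whose elementary functions have parallel circuits [20].

### C.4 Removing the decoys

Let $\widehat j$ be the output of the estimator in Theorem 4.3. Define

$$q_h(\xi)=\mathbb P_h\{\widehat j\in S_{\mathrm{top}}^\xi\},\qquad\xi_*=\ell(\mathrm{top}).$$

**Proposition C.5.** Uniformly over circuits with $4N^2\le m$,

$$q_0(\xi_*)\ge\delta-o(1),\qquad q_0(\xi)=o(1)\quad\text{for }\xi\ne\xi_*.$$

*Proof.* We first show that, uniformly in the circuit, $h$ and $\xi$,

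$$|q_{h-1}(\xi)-q_h(\xi)|=o(1/m)\qquad\text{if $h<m$ or $\xi=\xi_*$.} \tag{13}$$

Otherwise there are $\epsilon>0$ and infinitely many $s$ for which some choice gives a difference of at least $\epsilon/m$. Hardwire that choice, the labeling and approximations of the two probabilities into a test.

The test applies Lemma C.4 and runs the estimator on every copy. It knows $S_{\mathrm{top}}^\xi$, because $(\mathrm{top},\xi)$ is not a decoy on diagonal $h$. It can therefore compute the fraction of copies with $\widehat j\in S_{\mathrm{top}}^\xi$.

The means of this fraction in the null and planted cases differ by at least $\epsilon/(2m)$. Its variance is at most $1/M=m^{-3}$. By Chebyshev's inequality, thresholding between the means has error probabilities tending to zero. This contradicts Assumption 4.2 and proves (13).

We next show that

$$q_{m-1}(\xi)=o(1)\qquad\text{for }\xi\ne\xi_*. \tag{14}$$

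Suppose instead that $q_{m-1}(\xi)\ge\epsilon$ along a subsequence, for some circuits. Apply Lemma C.4 with $h=m$. In each copy, map $\widehat j$ back to a right vertex of the graph using $(\Pi_{\mathrm{top}}^\xi)^{-1}$. Let $L$ be the set of vertices obtained. Declare the graph planted if

$$\max_{i\le s}\sum_{j\in L}Y'_{ij}>2\sqrt{M\log s}.$$

In the null case $Y'$ is independent of $L$, and $|L|\le M$. The test errs with probability at most $1/s+o(1)$.

In the planted case, each of the $M$ vertices independently lies in $T$ with probability at least $\epsilon/2$. Given that it does, it is uniform on $T$. Since $M^2/s\to0$, we have $|L\cap T|\ge\epsilon M/4$ with probability tending to one. For $i\in R$, the sum then has conditional mean at least $\alpha\epsilon M/16\gg\sqrt{M\log s}$ and variance at most $M$. The test succeeds with probability tending to one. This contradicts Assumption 4.2 and proves (14).

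Under $\mathbb P_m$ the data and true supports follow model (2) up to total variation $o(1)$, so $q_m(\xi_*)\ge\delta-o(1)$. Summing (13) over $h\le m$ gives the first claim. Summing it over $h<m$ and using (14) gives the second. ∎

### C.5 Proof of Theorem 4.3

Given a circuit with $N$ gates, take $s=\lceil(8N^2)^{1/\beta}\rceil$, so that $m\ge4N^2$. Compute the bottom labels and permutations of Lemma C.1. Sample from $\mathbb P_0$ and run the estimator. For each $\xi\in\Gamma$, record whether $\widehat j\in S_{\mathrm{top}}^\xi$. This takes polynomial size and depth $d(s)+(\log N)^{O(1)}$. It never uses a label above the bottom row.

Let $B_N=N^{O(1)}$ be the length of a circuit description. Repeat the experiment $O(\delta^{-2}B_N)$ times in parallel and select the label recorded most often. By Proposition C.5 and Hoeffding's inequality, for large $N$ this label differs from $\ell(\mathrm{top})$ with probability below $2^{-B_N}$.

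By a union bound, one fixing of the random bits works for all circuit descriptions. Lemma C.1 reads the circuit output from the selected label. ∎

### C.6 Proof of Corollary 4.4

Theorem 4.3 and P-completeness show that (a) implies (b).

If (b) holds, every output bit of Algorithm 1 has a circuit of polynomial size and polylogarithmic depth. Then (5) gives (a). Under the additional sample size condition, Theorem 4.1 also gives (c).

Finally, suppose (c) holds. By Lemma 2.1, the top block of $A$ is supported on $S_{\mathrm{top}}$. Its squared Frobenius norm is at least $1/2-o(1)$, because the reference factor of top contributes $1/2$ to that block of $A^\circ$. Right multiplication by an orthogonal matrix preserves row norms. Hence a row of the top block of $\widehat A$, sampled with probability proportional to its squared norm, lies in $S_{\mathrm{top}}$ with probability $1-o(1)$. This sampling needs only parallel prefix sums [8], so (a) follows. ∎
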